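# Free Best-of-All-Worlds Learning in Multilateral Trade with Affiliated Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated posted-price trade among $n$ agents, where a trade needs everyone's consent and the learner sees only who accepted. For two agents, regret is of order $T^{2/3}$ under independence and $T^{3/4}$ under arbitrary dependence, and no algorithm attains both rates. We ask what happens under *affiliation*, the standard economic model of dependence. Let $\theta=O(1)$ bound the absolute log-density of the copula. For $n\ge3$ agents, all but at most one on the same side of the market, we first prove the lower bound
$$\Omega\Big(T^{2/3}+\theta^{\frac{n-1}{4n+2}}\,T^{\frac{3n+1}{4n+2}}\Big).$$
Two agents have the same rate as three. We then give one subsidy-free algorithm that matches this bound up to logarithms, for all $\theta$ simultaneously and for any mix of buyers and sellers. Finally, we determine the cost of also insuring against non-affiliated laws, and show that in bilateral trade positive quadrant dependence already restores the pair $(T^{2/3},T^{3/4})$.

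## 1 Introduction

In multilateral trade an intermediary quotes a price to each of $n$ agents, and the transaction happens if all accept. Examples are bilateral trade, the financing of a public good [5], and the purchase of complementary inputs from several suppliers. The intermediary never observes the gain from trade, so the speed of learning depends on how the values are related.

For bilateral trade with bounded densities, the minimax regret exponent is $2/3$ for independent values and $3/4$ in general [2, 3]. Cheng, Zhao, Zhao and Li [1] showed that these rates are incompatible: regret $T^\alpha$ under independence forces regret $T^{1-\alpha/3}$ on some dependent law.

The dependence that motivates [1] comes from hidden quality and common shocks. Such forces move values together, and economists model them by affiliation [4]. The hard instances of [1] are not affiliated. This leaves a basic question open:

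*How fast can an affiliated market be learned, and must the learner know how strong the dependence is?*

We give three main results.

- **Affiliation has its own regret exponent, which grows with the market.** With at most one agent on one side, regret $T^{(3n+1)/(4n+2)}$ is unavoidable for $n\ge3$. The exponents $5/7,\ 13/18,\ 8/11,\dots$ increase to $3/4$. The lower bound also captures the strength $\theta$ of the dependence (Theorem 1).
- **Adaptation is free.** One algorithm attains this rate for all $\theta$ at once, including $\widetilde O(T^{2/3})$ under independence. It improves polynomially on $T^{3/4}$ for every $n$ and never subsidizes a trade (Theorem 2).
- **The cost of leaving the model is determined.** The tradeoff of [1] extends to $n$ agents and is compatible with the affiliated rates. In bilateral trade it disappears under positive quadrant dependence, without side information (Theorem 3).

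### 1.1 Techniques and challenges

**Hiding an optimum in an affiliated law.** The sharp checkerboard perturbations of [1, 3] violate affiliation. We construct a strictly affiliated law with an $(n-1)$-dimensional plateau of optimal prices. Its margin of affiliation then pays for a smooth perturbation that only costly prices can detect.

**Learning the dependence quickly.** Marginals can be learned while posting good prices, so costly exploration is needed only for the copula. Under affiliation, the log-odds ratios of neighbouring cells have a fixed sign, and their sums telescope. Four measurements therefore bound their total over a whole rectangle, and bisection finds the few cells that matter. The search stops early when dependence is weak, which gives adaptivity.

**Exploring without subsidies.** Budget balance makes part of the distribution inaccessible. We use a one-sided multiscale expansion that never leaves the accessible region. We also prove a Harnack-type inequality, which controls the variation of the density throughout that region by polylogarithmically many observable monotone sequences.

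### 1.2 Related work

**Bilateral trade.** Besides [1–3], the closest works concern global budget balance [7, 8], where the exponents are again $2/3$ and $3/4$. The exponent $5/7$ appears for different reasons in [7, 9]. Our lower bound follows the costly-exploration scheme of [3] and the marginal-preserving perturbations of [1]. The audit in Theorem 3(ii) adapts an idea of [1].

**Larger markets.** Castiglioni, Lunghi and Marchesi [6] learn an $n$-dimensional distribution function on a grid from $\widetilde O(\varepsilon^{-3})$ threshold queries, which gives regret $\widetilde O(T^{3/4})$ for fixed-price mechanisms. Theorem 3(i) uses a simple bounded-density version of this estimate. Profit maximization, where rewards are observed, is studied in [10, 11].

**Shape constraints.** We use classical properties of total positivity [4, 12], a variant of sparse grids [13], and optimism as in semi-bandits [16]. In one dimension our estimation problem is a form of active convex regression [14]. Estimation of totally positive densities from full samples is studied in [15].

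## 2 Problem Setting

There are $n\ge2$ agents, each known to be a buyer or a seller. Let $V_j\in[0,1]$ be a buyer's value, or one minus a seller's cost, and transform prices in the same way. Agent $j$ then accepts price $p_j$ exactly when $V_j\ge p_j$.

In each of $T$ rounds, $V$ is drawn independently from an unknown law $\nu$. The learner posts a vector $P_t$ from the *feasible* set
$$\mathcal P=\Big\{p\in[0,1]^n:\ \sum_jp_j\ge c\Big\},\qquad 0<c\le n-1,$$
and observes the $n$ acceptance bits. Feasibility is weak budget balance, with $c$ equal to the number of sellers plus any public production cost. One buyer, one seller and $c=1$ give the model of [1].

**Objective and benchmark.** The expected reward is the agents' surplus,
$$r(p)=\mathbb E\Big[\sum_i(V_i-p_i)\mathbf 1\{V\ge p\}\Big]=\sum_i\int_{p_i}^1\mathbb P(V_i\ge q,\ V_{-i}\ge p_{-i})\,dq.\tag{1}$$
With $r^*=\max_{\mathcal P}r$, the regret is $R_T(\nu)=Tr^*-\mathbb E\sum_t r(P_t)$.

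**Instance classes.** Let $\mathcal H$ be the class of laws with density at most $M$. Write $\bar F_j(x)=\mathbb P(V_j\ge x)$ and $\bar F(p)=(\bar F_j(p_j))_j$. The ranks $U_j=\bar F_j(V_j)$ are uniform, and their joint density $f^U$ is the copula density.

A function $f\ge 0$ is MTP$_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Values and costs are *affiliated* if their density is MTP$_2$. Equivalently, $f^U$ is MTP$_2$ after reflecting the sellers' coordinates. Fix a constant $\Theta>0$, and for $0\le\theta\le\Theta$ put
$$\mathcal A(\theta)=\{\nu\in\mathcal H:\ \nu\text{ is affiliated and }|\log f^U|\le\theta\}.$$
Thus $\mathcal A(0)$ is the independent class. For an example with $\theta>0$, let the valuations be independent given a common shock, with monotone likelihood ratios and with conditional densities within a factor $e^{\theta/n}$ of the marginals.

Throughout, $m=n-1$, $s=\min\{m,2\}$, $d=m/(m+s)$, and
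$$B_T(\theta)=T^{2/3}+\theta^{\frac d{3+d}}\,T^{\frac{2+d}{3+d}}.$$
For $n\ge3$ this is the rate in the abstract. For $n\in\{2,3\}$ it equals $T^{2/3}+\theta^{1/7}T^{5/7}$.

The learner knows $M$ and $\Theta$. Constants may depend on $n,c,M,\Theta$, but never on $\theta$ or $T$. We write $C$ for large constants and $\kappa$ for small positive ones.

## 3 The Affiliated Lower Bound

Call a market *lopsided* if all agents but at most one are on the same side. This includes all three examples in the introduction.

**Theorem 1 (Lower bound).** *In every lopsided market, for $M\ge M_*(n,c)$, every $\theta\in[0,\Theta]$ and every algorithm, even one that knows $\theta$,*
$$\sup_{\nu\in\mathcal A(\theta)}R_T(\nu)=\Omega(B_T(\theta)).$$

*Proof sketch.* We divide a plateau of optimal prices into $N\asymp w^{-m}$ cubes of side $w$. Raising the reward on one cube by $\varepsilon$ changes the mixed derivatives of the log-density by order $\varepsilon w^{-m-s}$. Affiliation survives if this is a small multiple of $\theta$, which allows $N\asymp(\theta/\varepsilon)^d$ hiding places. Searching them costs $N/\varepsilon^2$, and ignoring them costs $\varepsilon T$. Appendix A gives the proof.

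## 4 One Algorithm for All Affiliated Laws

Call a function $\Phi(p,u)$ a *$\Delta$-model* of $r$ if
$$|\Phi(p,u)-r(p)|\le\Delta+n\|u-\bar F(p)\|_1\quad\text{for all }p\in\mathcal P,\ 0\le u\le\bar F(p).\tag{2}$$
A model turns lower confidence bounds on individual acceptance rates into an estimate of the reward. Appendix B constructs a procedure $\mathrm{Survey}(\varepsilon)$ that learns an $\widetilde O(\varepsilon)$-model in
$$\widetilde O\big(\varepsilon^{-2}(1+(\theta/\varepsilon)^d)\big)\tag{3}$$
rounds, without knowing $\theta$.

> **Algorithm 1: Survey, then optimize**
>
> **Stage I.** Start with $\Phi\equiv0$. For $\varepsilon=\frac12,\frac14,\dots$, run $\mathrm{Survey}(\varepsilon)$, interrupting it if it is about to exceed $\varepsilon T$ rounds. If it finishes, replace $\Phi$ by its output. At the first interruption, go to Stage II.
>
> **Stage II.** Let $K=\lceil T^{1/3}\rceil$ and $\mathcal G=\mathcal P\cap\{0,\frac1K,\dots,1\}^n$. Let $N_j(x)$ count the earlier rounds of this stage in which agent $j$ was offered $x$. Let $\widehat F_j(x)$ be the acceptance frequency in those rounds, or $0$ if there are none. Put
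> $$b_j(x)=\sqrt{\frac{2\log(2nT)}{\max\{1,N_j(x)\}}},\qquad u_j(x)=\big(\widehat F_j(x)-b_j(x)\big)_+.$$
> In each round, post a maximizer over $\mathcal G$ of the index
> $$\Phi\big(p,(u_j(p_j))_j\big)+2n\sum_jb_j(p_j).$$

**Theorem 2 (Free adaptation).** *In every market, Algorithm 1 posts only feasible prices and satisfies*
$$\sup_{\nu\in\mathcal A(\theta)}R_T(\nu)=\widetilde O(B_T(\theta))\qquad\text{for all }\theta\in[0,\Theta]\text{ simultaneously.}$$

*Proof sketch.* Each survey costs at most the smaller of $\varepsilon T$ and (3), which is $\widetilde O(B_T(\theta))$. An interruption shows that $\varepsilon T$ is the smaller one, so the previous model is accurate enough. Stage II has only $n(K+1)$ acceptance rates to learn, at cost $\widetilde O(\sqrt{KT})$. The main work is to prove (3), which is done in Appendix B.

## 5 Best-of-Both-Worlds Beyond Affiliation

In bilateral trade, cost and value are *positively quadrant dependent* (PQD) if, in our coordinates,
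$$\mathbb P(V\ge p)\le\bar F_1(p_1)\bar F_2(p_2)\quad\text{for all }p.$$
This is much weaker than affiliation.

**Theorem 3 (Leaving the model).**

*(i) For every market and every $\alpha\in[2/3,3/4]$, one algorithm has regret $\widetilde O(T^\alpha+B_T(\theta))$ on every $\mathcal A(\theta)$ and $\widetilde O(T^{1-\alpha/3})$ on $\mathcal H$. In lopsided markets with $M\ge M_*$, regret $O(T^\alpha)$ on $\mathcal A(0)$ forces regret $\Omega(T^{1-\alpha/3})$ on $\mathcal H$.*

*(ii) In bilateral trade, one algorithm has regret $\widetilde O(T^{2/3})$ on $\mathcal A(0)$ and $\widetilde O(T^{3/4})$ on all PQD laws in $\mathcal H$. For $M\ge M_*$, both exponents are minimax optimal.*

*Proof sketch.* For (i), an assumption-free estimate removes clearly bad prices before Algorithm 1 starts. For (ii), the reward computed from the product of the marginals is an upper bound on the true reward. The learner can audit itself against this bound, which replaces the optimal value supplied as a hint in [1]. See Appendix C.

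## 6 Further Discussion

**Welfare conventions.** One may instead use the gross gain
$$G(p)=r(p)+\Big(\sum_jp_j-c\Big)\mathbb P(V\ge p).$$
On $\mathcal P$ we have $r\le G$, with equality when $\sum_jp_j=c$. Lowering prices to that hyperplane cannot decrease $G$, so the two benchmarks agree. Our upper bounds are proved for $r$ and our lower bounds through $G$. All results therefore hold under both conventions.

## 7 Conclusion and Limitations

Affiliated markets can be learned polynomially faster than arbitrary ones, and ignorance of the strength of dependence costs only logarithmic factors. The advantage shrinks as the number of agents grows.

Theorem 2 assumes a copula density bounded above and away from zero, and it uses each agent's acceptance bit. The number of agents is fixed, and the powers of the logarithms grow with it. With at least two agents on each side the upper bound holds, but we have not proved that it is tight.

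## A Proof of Theorem 1

Let agents $1,\dots,m$ be on the same side. Write $V_j=c/n+\lambda(y_j-1/n)$ with $y\in[0,5]^n$, where $\lambda>0$ is small enough that $V\in[0,1]^n$. Transform prices likewise, so that feasible prices satisfy $\sum_jp_j\ge1$. We leave densities unnormalized. These conventions change rewards and densities by bounded factors, and the gross gain becomes
$$G(p)=\int_{y\ge p}\Big(\sum_jy_j-1\Big)f(y)\,dy.$$

### A.1 The affiliated base

Let $e_1(y)=e^{-y}$ on $[0,3]$ and $e_1(y)=e^{-3}/2$ on $(3,5]$. Put
$$\phi(y)=2e^{-\min\{y,3\}}\mathbf 1\{y\le4\},\qquad e_2=\phi\, e_1.$$
The tails are chosen so that, for $l\in\{1,2\}$ and $x\in[0,3]$,
$$\int_x^5e_l=e^{-lx},\qquad\int_x^5(y-x)e_l(y)\,dy=e^{-lx}/l.\tag{4}$$
Let $b(y)=6-y$ if agent $n$ is on the same side as the others, and $b(y)=6+y$ otherwise. For a smooth function $\chi$, let $\nu_\tau$ be the law with density
$$f_\tau(y)=\prod_{j\le n}e_1(y_j)\cdot\Big[1+\tau\chi(y_n)+\tau b(y_n)\prod_{j<n}\phi(y_j)\Big].$$

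**Lemma 4 (Affiliated plateau).** *One can choose $\chi$ so that the following hold for all small $\tau\ge0$.*

*(i) $G=n/e$ on the simplex $\{p\ge0,\ \sum_jp_j=1\}$. Every feasible $p$ has $G(p)\le n/e$, and $G(p)\le n/e-\kappa$ if $p_n>2$.*

*(ii) The law $\nu_\tau$ is affiliated. On $(0,3)^n$, each mixed second derivative of $\log f_\tau$ has the required sign and magnitude at least $\kappa\tau$.*

*Proof.* (i) Let $p$ lie in the simplex and put $x=p_n$. By (4), the three terms of $f_\tau$ contribute
$$n/e,\qquad\tau e^{x-1}\big(X(x)-mX'(x)\big),\qquad\tau Y(x),$$
where
$$X(x)=\int_x^5(y-x)\chi e_1\,dy,\qquad Y(x)=e^{2x-2}\int_x^5\Big(\frac m2+y-x\Big)be_1\,dy.$$
The function $Y$ is smooth on $[0,1]$. Take any solution $X$ of the linear equation $e^{x-1}(X-mX')=-Y$ on that interval, and set $\chi=X''/e_1$ there. Extend $\chi$ smoothly to $[0,5]$ subject to the two linear conditions
$$\int_1^5\chi e_1=-X'(1),\qquad\int_1^5(y-1)\chi e_1\,dy=X(1).$$
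The last two contributions now cancel.

Raising a negative price to $0$ does not change $G$. A feasible $p\ge0$ dominates some point $p'$ of the simplex, and the integrand is nonnegative on $\{y\ge p'\}$. Hence $G(p)\le G(p')$. If $p_n>2$, take $p'=(0,\dots,0,1)$. The region $3/2<y_n<2$ is then lost, and it contributes at least $\kappa$.

(ii) The bracket in $f_\tau$ factors as $(1+\tau\chi)(1+z)$, where
$$z=\tau\beta(y_n)\prod_{j<n}\phi(y_j),\qquad\beta=b/(1+\tau\chi).$$
For small $\tau$, the derivative $\beta'$ has the sign of $b'$ and magnitude at least $1/2$. After reflecting $y_n$ if needed, all factors of $z$ are nonincreasing. Since $\log(1+z)$ is convex in $\log z$, it is supermodular, also in the limit where a factor vanishes. On $(0,3)^n$ its mixed derivatives are $z(1+z)^{-2}\,\partial_j\log z\,\partial_l\log z$, which gives the margin. ∎

### A.2 The hard family

We use the following standard testing bound. Suppose $N\ge4$ alternatives have disjoint action sets $O_i$, and every action outside $O_i$ loses at least $\Delta$ under alternative $i$. Let $\mathrm{KL}_i$ be the divergence from the law of the history under the base to its law under alternative $i$. By Pinsker's and Jensen's inequalities, the expected fraction of rounds in $O_i$ under alternative $i$, averaged over $i$, is at most $1/N+(\sum_i\mathrm{KL}_i/2N)^{1/2}$. Therefore
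$$\sum_i\mathrm{KL}_i\le N/8\quad\Longrightarrow\quad\text{some alternative has regret at least }\Delta T/2.\tag{5}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ supported in $[0,1]$, with $\zeta(1/2)=1$. For $k\ge4$, divide $[\frac1{4m},\frac1{2m}]^m$ into $N=k^m$ cubes $I_i$, with side $w=1/(4mk)$ and lower corners $v^i$. Define
$$A_i(y_{-n})=\varepsilon\prod_{j<n}\zeta\Big(\frac{y_j-v^i_j}w\Big),\qquad H_i(y)=A_i(y_{-n})\,\zeta(y_n-2),\qquad h_i=(-1)^n\partial_1\cdots\partial_nH_i.$$
Let $\nu_{\tau,i}$ have density $f_\tau+h_i$. Since $|h_i|\le C\varepsilon N$, this density is positive and bounded when $\varepsilon N$ is small.

**Lemma 5 (Explore or lose).** *There is $\kappa_0>0$ such that, for $0\le\tau\le\kappa_0$ and $0<\varepsilon\le\kappa_0/N$, every algorithm satisfies*
$$R_T(\nu_\tau)\ge\kappa_0N/\varepsilon^2\qquad\text{or}\qquad\max_iR_T(\nu_{\tau,i})\ge\kappa_0\varepsilon T.$$

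*Proof.* We have $\int_{y\ge p}h_i=H_i(p)$. By (1), the perturbation changes $G(p)$ by $A_i(p_{-n})\int\zeta$ if $p_n\le2$, and by $O(\varepsilon)$ otherwise. The point of the simplex above the centre of $I_i$ therefore gains $n/e+\varepsilon\int\zeta$. By Lemma 4(i), every feasible $p$ with $p_{-n}\notin I_i$ gains at most $n/e$.

The function $h_i$ integrates to zero along each coordinate. Hence the mass of each feedback pattern changes by $\pm H_i(p)$, which vanishes unless $p\in I_i\times(2,3)$. On that set all patterns have probability at least $\kappa$. Bounding KL by $\chi^2$ and using the chain rule gives
$$\sum_i\mathrm{KL}_i\le C\varepsilon^2\,\mathbb E_{\nu_\tau}\#\{t:P_{t,n}>2\}\le C'\varepsilon^2R_T(\nu_\tau).$$
The claim follows from (5). ∎

### A.3 Completion of the proof

**The case $\theta\ge T^{-1/3}$.** Take
$$\tau=\kappa_1\theta,\qquad k=4\big\lceil(\theta^3T)^{1/(4m+3s)}\big\rceil,\qquad\varepsilon=\kappa_2\tau k^{-m-s},$$
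with $\kappa_1,\kappa_2$ small. Differentiating $h_i$ in one of the first $m$ coordinates costs a factor $O(k)$, and in the last coordinate a factor $O(1)$. So the mixed second derivatives of $\log(1+h_i/f_\tau)$ are at most $C\varepsilon k^{m+s}=C\kappa_2\tau$ in magnitude.

This function is smooth and supported in $I_i\times[2,3]$, so Lemma 4(ii) shows that $\nu_{\tau,i}$ is affiliated. All our densities are within a factor $1\pm C\tau$ of a product density. Hence $|\log f^U|\le C'\tau\le\theta$, and all the laws lie in $\mathcal A(\theta)$. Both alternatives of Lemma 5 have order
$$\theta^{\frac m{4m+3s}}\,T^{\frac{3m+2s}{4m+3s}}=\theta^{\frac d{3+d}}\,T^{\frac{2+d}{3+d}}\ge T^{2/3}.$$

**The case $\theta<T^{-1/3}$.** It suffices to prove $\Omega(T^{2/3})$ for independent laws. Divide $[1/4,1/2]$ into $N$ intervals $J_i$ of length $w$, with left endpoints $v_i$. Put $X_i(x)=\kappa w^2\zeta((x-v_i)/w)$, and in $f_0$ replace $e_1(y_n)$ by $e_1(y_n)+X_i''(y_n)$.

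The gain and the feedback law change only when $p_n\in J_i$. On the simplex the gain changes by $e^{x-1}(X_i-mX_i')$, whose maximum is $\Omega(w)$. Only the last bit changes its law, so $\sum_i\mathrm{KL}_i\le Cw^2T$. Apply (5) with $N$ a large multiple of $T^{1/3}$. ∎

## B Proof of Theorem 2

We first solve a deterministic query problem, and then simulate its queries by feasible prices. We use two classical facts [4, 12].

- **(F1)** MTP$_2$ is preserved by multiplying by nonnegative univariate functions, by integrating out coordinates, and by aggregating over the cells of a product grid.
- **(F2)** If $X$ has a positive MTP$_2$ density or mass function and $g$ is nondecreasing, then $\mathbb E[g(X_{-a})\mid X_a=t]$ is nondecreasing in $t$.

### B.1 The query problem

Let $\psi$ be a probability density on $[0,1]^m$ with $|\log\psi|\le\theta\le\Theta$. Assume that its one-dimensional marginal densities are monotone, and that it is MTP$_2$ after reflecting a known set of coordinates.

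Let $\pi_1,\dots,\pi_m:[0,1]\to[0,1]$ be nonincreasing, and define the down-sets
$$\mathcal D_\gamma=\Big\{u\in[0,1]^m:\ \sum_j\pi_j(u_j)\ge\gamma\Big\}.$$
Fix $\gamma$. For a box, let $u_j$ be the largest endpoint of its $j$-th side other than $1$. The box is *legal* if $u\in\mathcal D_\gamma$. A *query* returns either one value of some $\pi_j$, or the $\psi$-mass of a legal box with error at most $\xi\le1$.

**Proposition 6 (Learning inside a down-set).** *Let $1/\delta$ be a positive integer. A procedure that does not know $\theta$ makes*
$$\widetilde O\big(\delta^{-1}(1+(\theta/\xi)^d)\big)$$
*queries and outputs a function $\widehat\Psi$ on $[0,1]^m$. It satisfies $|\widehat\Psi(u)-\int_{[0,u]}\psi|=\widetilde O(\xi)$ whenever $u\in\mathcal D_{\gamma+\delta}$ or $u$ has a zero coordinate.*

Here $\widetilde O$ hides powers of $L=\lceil\log_2(2/\xi)\rceil$. The proof occupies Sections B.2–B.4.

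### B.2 A one-sided expansion

Number the dyadic intervals of length $2^{-k}$ from $1$ to $2^k$. For $u\in[0,1]$, let $t=\lfloor2^ku\rfloor$. Define a function $S_k$ on $[0,1]$ by $S_k=0$ if $t=0$, and otherwise by
$$S_k=\mathbf 1_{[0,\,t2^{-k}]}+(2^ku-t)\,\mathbf 1_{\text{interval }t}.$$
Set $S_{-1}=0$. Each $S_k$ is supported in $[0,u]$ and has integral $u$ if $t\ge1$. Also $\|S_L-\mathbf 1_{[0,u]}\|_1\le2^{1-L}$. The difference $S_k-S_{k-1}$ takes one of three forms.

- If $t=0$, it vanishes.
- If $t=1$, it is a multiple, at most $2$, of the indicator of interval $1$.
- If $t\ge2$, it has integral zero, is bounded by $2$, and is supported on at most three consecutive intervals. It is then a bounded combination of at most two differences of adjacent indicators.

A *shape* is a vector $k\in\{0,\dots,L\}^m$. Its *cells* are the dyadic boxes with sides $2^{-k_j}$, indexed by integer vectors $x$. Let $v$ be their volume and $w(x)=ve^{\ell(x)}$ their masses, so that $|\ell|\le\theta$. Write $\Delta_a$ for the forward difference in coordinate $a$.

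For $A\subseteq[m]$, an *increment of type $(k,A)$* is a number $(\prod_{a\in A}\Delta_a)w(x)$, where $x_j=1$ for all $j\notin A$. Multiplying the one-dimensional expansions gives the following statement.

> Up to an error $O(\xi)$, the integral $\int_{[0,u]}\psi$ is a linear combination of $O(L^m)$ increments, with known bounded coefficients. All cells involved lie in $[0,u]$.

We define $\widehat\Psi$ by substituting estimates for the increments. If $u$ has a zero coordinate, the combination is empty. It remains to estimate, within $\widetilde O(\xi)$, every increment whose cells lie in $\mathcal D_{\gamma+\delta}$.

### B.3 Locating the dependence

Fix a shape, and put $\eta=e^\Theta\xi/v$. For a legal box of volume at least $v$, one query gives the logarithm of its average density within $\eta$: divide by the volume, clip to $[e^{-\Theta},e^\Theta]$, and take the logarithm. Call a cell *inner* if its upper corner lies in $\mathcal D_\gamma$. Inner cells are legal.

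Consider nonnegative weights on a one- or two-dimensional grid with sides at most $2^L$. Call them *readable* if their total is at most $4\theta$ and their sum over any interval or rectangle can be found within $4\eta$ by $\widetilde O(1)$ queries.

**Lemma 7 (Search).** *For readable weights $z$ on $N$ positions, $\widetilde O(\min\{N,1+\theta/\eta\})$ queries give estimates with $|\hat z-z|\le9\eta$ and $0\le\hat z\le5z$. At most $4\theta/\eta$ estimates are nonzero.*

*Proof.* Start with the whole grid. If a block reads at most $5\eta$, set its estimates to zero. Otherwise halve it and recurse, or keep the reading if the block is a single position.

A discarded block has weight at most $9\eta$. Every other visited block has weight above $\eta$, so there are at most $4\theta/\eta$ of these at each of the $O(L)$ depths. A kept position has $z>\eta$, and hence $\hat z\le z+4\eta\le5z$. The full recursion tree has $O(N)$ nodes. ∎

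By (F1), $\Delta_a\Delta_b\ell$ has a fixed sign for each pair $a\ne b$. Its sum over a rectangle telescopes to four values of $\ell$. Thus **the weights $|\Delta_a\Delta_b\ell|$ are readable on every rectangle of inner cells in an $(a,b)$-plane.** First differences have no fixed sign, and they need the next lemma.

**Lemma 8 (Harnack-type majorant).** *For each coordinate $a$ there are readable weights $z_a$ such that*
$$|\Delta_a\ell(x)|\le CL^m\,z_a(x_a)$$
*whenever both cells in this difference are inner.*

*Proof.* Let $G_+$ consist of the other coordinates that are reflected exactly when $a$ is, and let $G_-$ consist of the rest. Let $P_t$ be the conditional law of $x_{-a}$ given $x_a=t$. A *test set* has the form
$$E=\prod_{j\in G}\big(1-2^{-l_j},\,1\big]\times\prod_{j\in G'}\big[0,\,2^{-k_j}\big],\qquad l_j\in\{0,\dots,k_j\},$$
where $(G,G')$ is $(G_+,G_-)$ or $(G_-,G_+)$. There are $O(L^m)$ test sets. By (F2), each $P_t(E)$ is monotone in $t$.

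*The weights.* Consider the log-mass $\lambda(t)$ of the slab $\{x_a=t\}$ and the sequences $\log P_t(E)$. Each is monotone, with range at most $4\theta$. For each sequence, the values of $t$ at which the relevant boxes are legal form an initial segment, which bisection finds. On that segment its values can be read within $2\eta$.

Freeze each sequence after its last legal value, taking it to be constant if there is none. Let $z_a(t)$ be the average, over the sequences, of the absolute increment from $t$ to $t+1$. Sums of these increments telescope, so $z_a$ is readable.

*The inequality.* Fix $x$ as in the statement, and put $t=x_a$ and $\rho=P_{t+1}/P_t$. Then
$$\Delta_a\ell(x)=\lambda(t+1)-\lambda(t)+\log\rho(x_{-a}).\tag{6}$$
By (F1), $\rho$ is nondecreasing in the coordinates of $G_+$ and nonincreasing in those of $G_-$. Its conditional mean on $E$ under $P_t$ is $P_{t+1}(E)/P_t(E)$. Let $\omega$ be the largest deviation of this mean from $1$, over test sets that are legal at $t+1$. Every test set used below is legal at $t+1$, because its endpoints other than $1$ do not exceed the upper endpoints of the cell $x$.

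Let $\rho_0=\rho(1,\dots,1)$. We have $\rho\ge\rho_0$ on test sets with $G=G_+$, and $\rho\le\rho_0$ on those with $G=G_-$. Taking all $l_j=0$ gives $|\rho_0-1|\le\omega$.

Next take $G=G_+$, and choose each $l_j$ maximal such that $(1-2^{-l_j},1]$ contains interval $x_j$. Consider the part of $E$ whose indices are at least $x_j$ for all $j\in G_+$. It has conditional probability at least $2^{-m}e^{-2\Theta}$, and $\rho\ge\rho(x_{-a})$ on it. Markov's inequality for $\rho-\rho_0$ gives
$$\rho(x_{-a})-\rho_0\le2^{m+1}e^{2\Theta}\omega.$$
The choice $G=G_-$ bounds $\rho_0-\rho(x_{-a})$ in the same way. Hence $|\rho(x_{-a})-1|\le C\omega$.

All these ratios lie in $[e^{-4\Theta},e^{4\Theta}]$, where $|\log y|$ and $|y-1|$ are comparable. So (6) is bounded by a constant times the largest increment among our sequences, which is $O(L^m)z_a(t)$. ∎

### B.4 Proof of Proposition 6

There are $O(L^m)$ types $(k,A)$, and we treat them separately. If $A=\emptyset$, query the first cell when it is legal.

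Otherwise choose $a\in A$ with $k_a$ largest, and read the total of $z_a$. If the reading is at most $5\eta$, estimate all increments of this type by zero. By Lemma 8, the error is $\widetilde O(v\eta)=\widetilde O(\xi)$. From now on we may assume the reading exceeds $5\eta$, which implies
$$\theta/\eta>1/4.\tag{7}$$

**One direction.** If $A=\{a\}$, apply Lemma 7 to $z_a$. Measure the increments with $\hat z_a(x_a)>0$ whose cells are inner, and estimate the others by zero. Lemma 8 again gives error $\widetilde O(\xi)$.

**At least two directions.** Let $b\in A\setminus\{a\}$ have the next largest $k_b$. Each increment is a signed sum of at most $2^{m-2}$ numbers $\Delta_a\Delta_bw(x)$, so we estimate these, one $(a,b)$-plane at a time.

In a given plane, the other coordinates have fixed upper endpoints $u_j$. Put $\gamma'=\gamma-\sum_{j\ne a,b}\pi_j(u_j)$. For each $q\in\{0,\delta,\dots,1\}$, consider the cells whose upper endpoints satisfy
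$$\pi_a(u_a)\ge q,\qquad\pi_b(u_b)\ge\gamma'-q.$$
They form a rectangle of inner cells, whose sides bisection finds. Every $2\times2$ block of cells inside $\mathcal D_{\gamma+\delta}$ lies in one of these rectangles: at its upper corner, round $\pi_a(u_a)$ down to a multiple of $\delta$.

Apply Lemma 7 to $z_a$, to $z_b$, and in each rectangle to $y=|\Delta_a\Delta_b\ell|$. Call a position $x$ of the rectangle *heavy* if
$$\hat y(x)>0\qquad\text{or}\qquad\hat z_a(x_a)\hat z_b(x_b)>\eta.$$
A rectangle has at most $4\theta/\eta+(20\theta)^2/\eta=O(\theta/\eta)$ heavy positions. Measure $\Delta_a\Delta_bw$ at these positions, and estimate it by zero elsewhere.

To bound the error, put $g_a=\Delta_a\ell(x)$, $g_b=\Delta_b\ell(x)$ and $g=\Delta_a\Delta_b\ell(x)$. Then
$$\Delta_a\Delta_bw(x)=w(x)\big[(e^{g_a}-1)(e^{g_b}-1)+e^{g_a+g_b}(e^g-1)\big].$$
By Lemma 8, this has magnitude $\widetilde O(v(z_az_b+y))$. At a position that is not heavy, $y\le9\eta$ and
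$$z_az_b\le\hat z_a\hat z_b+9\eta(z_b+\hat z_a)=O(\eta).$$
The error is therefore $\widetilde O(\xi)$.

**Counting queries.** Let $X=\prod_{j\in A}2^{k_j}$, so that $X\le1/v$ and $\theta/\eta\le\theta/(\xi X)$. By the choice of $a$ and $b$, there are at most $X^{1-s/m}$ planes, counting a single line as one plane. By (7), each rectangle costs $\widetilde O(\theta/\eta)$ queries. It also costs at most $\widetilde O(1)$ queries per cell of its plane. The total is
$$\widetilde O\Big(\delta^{-1}\min\big\{X,\ (\theta/\xi)X^{-s/m}\big\}\Big)\le\widetilde O\big(\delta^{-1}(\theta/\xi)^{m/(m+s)}\big).$$
The initial readings add $\widetilde O(1)$ queries. ∎

### B.5 The survey

To estimate a probability within $\xi$, we average $\lceil\xi^{-2}\log(2T)\rceil$ fresh rounds. At most $T$ averages are formed. By Hoeffding's inequality, all are accurate with probability at least $1-1/T$.

**Proposition 9 (Survey).** *For $\varepsilon\in\{\frac12,\frac14,\dots\}$ there is a procedure $\mathrm{Survey}(\varepsilon)$ that always posts feasible prices. If $\nu\in\mathcal A(\theta)$ and all averages are accurate, it returns an $\widetilde O(\varepsilon)$-model of $r$ within the number of rounds in (3).*

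*Proof.* Consider an agent $i$ and a dyadic interval $J$ of length $\delta\in[\varepsilon,1/2]$. Put $\xi=\varepsilon/\delta$ and $\gamma=c-\min J$. With $Q$ uniform on $J$, define
$$W_{i,J}(u)=\mathbb P(V_i\ge Q,\ U_{-i}\le u),\qquad Z=\mathbb P(V_i\ge Q).$$
The function $W_{i,J}$ is $1$-Lipschitz in the $\ell_1$ norm. We learn it separately for every pair $(i,J)$.

*Step 1: the density.* Let $\psi$ be the density of $U_{-i}$ given $V_i\ge Q$. It is an average of $f^U$ over $u_i$, with a nonincreasing weight. Hence $|\log\psi|\le\theta$, and (F1) gives MTP$_2$ after reflection. Its $a$-th marginal is $\mathbb P(V_i\ge Q\mid U_a=t)/Z$, which is monotone by (F2).

*Step 2: the maps $\pi_j$.* To compute $\pi_j(u)$, bisect the price interval $[0,1]$ for $\log_2(1/\xi)$ steps. Move right when the $\xi$-accurate estimate of $\bar F_j$ at the midpoint is at least $u$, and return the final left endpoint. Each midpoint is estimated only once, when first needed, with all other agents offered price $1$. This is feasible because $c\le n-1$.

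Since estimates are reused, $\pi_j$ is nonincreasing whatever their values. For the analysis, assign exact values to midpoints that are never estimated. The final left endpoint has $\bar F_j\ge u-\xi$ and the final right endpoint has $\bar F_j\le u+\xi$. Therefore
$$|\bar F_j(\pi_j(u))-u|\le(M+1)\xi.\tag{8}$$

*Step 3: box queries.* Expand a legal box by inclusion–exclusion over its corners. For a corner $u$, offer $Q$ to agent $i$ and $\pi_j(u_j)$ to agent $j$. If $u_j=1$, offer price $1$ instead and ignore that agent's bit. Legality makes these prices feasible. By (8), we obtain $Z$ times the $\psi$-mass of the box within $C_1\xi$, for a constant $C_1\ge1$.

Estimate $Z$ within $\xi$ by $\widehat Z$, offering price $1$ to the other agents. If $\widehat Z\le2C_1\xi$, set $\widehat W_{i,J}=0$. Otherwise divide the answers by $\widehat Z$, apply Proposition 6 with accuracy $2C_1\xi/\widehat Z\in[\xi,1]$, and set $\widehat W_{i,J}=\widehat Z\,\widehat\Psi$. In both cases $\widehat W_{i,J}$ has error $\widetilde O(\xi)$ at the points covered by Proposition 6.

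*Step 4: the model.* For a price $p_i$, put
$$q_l=\min\{1,\ (\lceil2^lp_i\rceil+1)2^{-l}\},\qquad0\le l\le\log_2(1/\varepsilon).$$
These points decrease from $q_0=1$ to within $2\varepsilon$ of $p_i$. Each $[q_l,q_{l-1}]$ consists of at most two dyadic intervals $J$ of length $2^{-l}$, and each such $J$ has $\min J\ge p_i+|J|$. Let $\mathcal J(p_i)$ be the resulting family, and define
$$\Phi(p,u)=\sum_i\sum_{J\in\mathcal J(p_i)}|J|\,\widehat W_{i,J}(u'),\qquad u'_j=\big(u_j-(M+2)\varepsilon/|J|\big)_+\quad(j\ne i).$$

Let $p\in\mathcal P$ and $u\le\bar F(p)$. If no coordinate of $u'$ vanishes, then (8) gives $\pi_j(u'_j)>p_j$ for all $j\ne i$. Hence
$$\sum_{j\ne i}\pi_j(u'_j)\ge c-p_i\ge\gamma+|J|.$$
So Step 3 applies to $u'$ in every case. Each term of $\Phi$ is thus within $\widetilde O(\varepsilon)+|J|\,\|u-\bar F(p)\|_1$ of the corresponding integral over $J$ in (1). Summing proves (2) with $\Delta=\widetilde O(\varepsilon)$.

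*Step 5: the cost.* There are $1/\delta$ intervals of length $\delta$. Each needs $\widetilde O(\delta^{-1}(1+(\theta/\varepsilon)^d))$ queries, and each query takes $\widetilde O(\delta^2/\varepsilon^2)$ rounds. The powers of $\delta$ cancel, and summing over lengths and agents gives (3). ∎

### B.6 Completion of the proof

**Lemma 10 (Optimistic stage).** *Suppose $\Phi$ satisfies (2) on $\mathcal G$ with some function $\tilde r$ in place of $r$. Let $I_t$ be the index of the posted price. Under any law, with probability at least $1-1/T$, every round $t$ of Stage II satisfies*
$$I_t\ge\max_{\mathcal G}\tilde r-\Delta,\qquad\sum_{t'\le t}\big(I_{t'}-\tilde r(P_{t'})\big)\le T\Delta+\widetilde O(T^{2/3}).$$
*The same holds with $\mathcal G$ replaced by any nonempty subset.*

*Proof.* By Hoeffding's inequality and a union bound, $\bar F_j-2b_j\le u_j\le\bar F_j$ at all grid prices and times. By (2), the index of $p$ lies between $\tilde r(p)-\Delta$ and $\tilde r(p)+\Delta+4n\sum_jb_j(p_j)$. Cauchy–Schwarz gives $\sum_tb_j(P_{t,j})=\widetilde O(\sqrt{KT})$ for each $j$. ∎

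*Proof of Theorem 2.* Bounding each minimum by a weighted geometric mean gives
$$\min\{\varepsilon T,\ \varepsilon^{-2}\}\le T^{2/3},\qquad\min\{\varepsilon T,\ \theta^d\varepsilon^{-2-d}\}\le\theta^{\frac d{3+d}}T^{\frac{2+d}{3+d}}.$$
So the smaller of $\varepsilon T$ and (3) is always $\widetilde O(B_T(\theta))$. There are $O(\log T)$ surveys. When all averages are accurate, Stage I therefore lasts $\widetilde O(B_T(\theta))$ rounds.

At the interrupted scale $\varepsilon$, the bound (3) exceeds $\varepsilon T$, so $\varepsilon T=\widetilde O(B_T(\theta))$. The retained $\Phi$ is an $\widetilde O(\varepsilon)$-model. This includes the case $\varepsilon=1/2$, since $\Phi\equiv0$ is an $n$-model.

Rounding an optimal price vector up to $\mathcal G$ preserves feasibility and loses at most $(n+n^2M)/K$. Lemma 10 with $\tilde r=r$ now bounds the regret of Stage II by $\widetilde O(B_T(\theta))$. The failure events contribute $O(1)$. ∎

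## C Proof of Theorem 3

### C.1 The frontier

**Upper bound.** Let $\varepsilon$ be a power of $1/2$ of order $T^{-\alpha/3}$. Consider the dyadic boxes in $[0,1]^n$ with volume at least $\varepsilon$ and a feasible lower corner. There are $\widetilde O(1/\varepsilon)$ of them. Estimate the mass of each within $\varepsilon$, by inclusion–exclusion over its corners. This takes $\widetilde O(\varepsilon^{-3})=\widetilde O(T^\alpha)$ rounds.

Rounding a feasible $p$ up to multiples of $\varepsilon$ changes $\mathbb P(V\ge p)$ by $O(\varepsilon)$. The resulting orthant is a disjoint union of $\widetilde O(1)$ dyadic boxes with feasible lower corners. Each unmeasured box has mass at most $M\varepsilon$. By (1), we obtain $r$ within $\widetilde O(\varepsilon)$ uniformly on $\mathcal P$, for every law in $\mathcal H$.

Keep the prices in $\mathcal G$ whose estimates are within twice this error of the largest estimate. They include the best grid price, and each is $\widetilde O(\varepsilon)$-optimal. Run Algorithm 1 with Stage II restricted to these prices. Cut Stage I off at the bound $\widetilde O(B_T(\Theta))\le\widetilde O(T^{3/4})$ established in Section B.6.

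On $\mathcal A(\theta)$ the cutoff has no effect when the averages are accurate, so the proof of Theorem 2 applies. On $\mathcal H$ the regret is $\widetilde O(T^\alpha+T^{3/4}+\varepsilon T)=\widetilde O(T^{1-\alpha/3})$.

**Lower bound.** Apply Lemma 5 with $\tau=0$ and $\varepsilon=\kappa_0/N$, where $N=k^m$ is of order $T^{\alpha/3}$ with a large enough constant. The first alternative contradicts $R_T(\nu_0)=O(T^\alpha)$. The second gives $\Omega(T^{1-\alpha/3})$. ∎

### C.2 Positive quadrant dependence

**Upper bound.** Let $\Gamma_j(x)=\int_x^1\bar F_j$, and define the product surrogate
$$\tilde r(p)=\bar F_1(p_1)\Gamma_2(p_2)+\bar F_2(p_2)\Gamma_1(p_1).$$
By (1), PQD implies $r\le\tilde r$, with equality under independence.

For each $j$, spend $\lceil T^{2/3}\rceil$ rounds offering agent $j$ a uniform price $Q$ and the other agent price $1$. Averaging $\mathbf 1\{x\le Q\le V_j\}$ estimates $\Gamma_j(x)$ within $\widetilde O(T^{-1/3})$ at all grid prices. Thus
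$$\Phi(p,u)=u_1\widehat\Gamma_2(p_2)+u_2\widehat\Gamma_1(p_1)$$
satisfies the hypothesis of Lemma 10 with $\Delta=\widetilde O(T^{-1/3})$. Run Stage II with this $\Phi$.

After each of its rounds, insert a probe with probability $T^{-1/3}$. The probe picks $j\in\{1,2\}$ uniformly and replaces $P_{t,j}$ by a uniform price in $[P_{t,j},1]$. Put
$$\hat r_t=2T^{1/3}(1-P_{t,j})\,\mathbf 1\{\text{the probe trades}\},$$
and put $\hat r_t=0$ if there is no probe. By (1), $\hat r_t$ has conditional mean $r(P_t)$. It is at most $2T^{1/3}$, and its conditional variance is at most $4T^{1/3}$.

By Freedman's inequality and Lemma 10, there is a known $D=\widetilde O(T^{2/3})$ with the following property. With probability $1-O(1/T)$, there are at most $D$ probes, and for all $t$,
$$\Big|\sum_{t'\le t}\big(\hat r_{t'}-r(P_{t'})\big)\Big|\le D,\qquad\sum_{t'\le t}\big(I_{t'}-\tilde r(P_{t'})\big)\le D.$$
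As soon as $\sum_{t'\le t}(I_{t'}-\hat r_{t'})>2D$, switch to the algorithm of part (i) with $\alpha=3/4$.

On this event, an independent law never triggers the switch. Under PQD, Lemma 10 gives $I_t\ge r^*-\widetilde O(T^{-1/3})$. Before the switching round we also have $\sum_{t'}(I_{t'}-r(P_{t'}))\le3D$. The regret is therefore $\widetilde O(T^{2/3})$ up to the switch and $\widetilde O(T^{3/4})$ afterwards.

**Lower bounds.** Theorem 1 covers independent laws. For PQD laws, fix $\tau=\kappa_0$ in Lemma 5.

The quantity $\bar F_1(p_1)\bar F_2(p_2)-\mathbb P(V\ge p)$ is the determinant of the $2\times2$ table of cost and value split at $p$. It is an integral of $2\times2$ minors of the density. Under $\nu_\tau$ these minors are nonnegative, and by Lemma 4(ii) they are strictly positive inside $(0,3)^2$. Since the bracket in $f_\tau$ is continuous across $y_2=3$, minors straddling that line are positive as well. The quantity is therefore positive on the compact set $[\frac14,\frac12]\times[2,3]$, and so at least $\kappa$ there.

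The perturbation preserves the marginals and changes this quantity by $O(\varepsilon)$, only on that set. Hence $\nu_{\tau,i}$ is PQD for small $\varepsilon$. Lemma 5 with $N\asymp T^{1/4}$ and $\varepsilon=\kappa_0/N$ gives regret $\Omega(T^{3/4})$. ∎
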